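# The Time to Equilibrium in the Two-Way Bala-Goyal Game

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Bala-Goyal network game with two-way flow of information, no decay and link cost between zero and one, best response with inertia is known to converge to a center-sponsored star. We determine how long this takes when all $N$ players revise with the same fixed probability $p\in(0,1)$ and break ties uniformly. From a uniformly random network the time is $\exp(N^{1/3+o(1)})$ with probability tending to one, and so is the time to reach any Nash equilibrium. From every network the expected time is at most $\exp(N^{1/3+o(1)})$. The exponent does not depend on $p$.

## 1 Introduction

One aim of the theory of learning in games is to explain how players of modest abilities arrive at equilibrium (see Young 2004). A convergence theorem supplies such an explanation only if convergence does not take too long. Huttegger, Skyrms and Zollman (2014) raise this issue for games of information transfer. They prove that a simple rule, probe and adjust, learns strict Nash equilibria in *weakly better reply games*. These are the games in which a strict equilibrium can be reached from every profile by unilateral changes that do not hurt the player who makes them. The network game of Bala and Goyal (2000) with one-way flow of information is an example. Their simulations show that learning is slow in larger groups, which they attribute to the size of the action space.

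Bala and Goyal also study a game in which information flows along each link in both directions. This is not a weakly better reply game. They prove that *best response with inertia* nevertheless finds a strict equilibrium, because players sometimes revise simultaneously. Their evidence about its speed comes from simulations with small groups.

In this paper we determine the speed for large groups. We assume cheap links, no decay, a common fixed revision probability and uniform tie-breaking. From a uniformly random network, $N$ players need $\exp(N^{1/3+o(1)})$ periods, and no initial network is worse on this scale. That is far less than the number of networks, but more than any polynomial. The cause of the delay is that simultaneous attempts to repair a disconnected network disconnect it again.

The next two sections describe the game and the learning rule. We then state the theorem and explain the exponent. We conclude with related work and the limits of the result. Complete proofs of both bounds are in the appendices.

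## 2 The Two-Way Bala-Goyal Game

Each of $N\ge 3$ players chooses a set of other players to link to. She *owns* these links, and the players she chooses are her *targets*. An action profile is thus a directed network $G$. Since information flows both ways, *connected* and *component* always refer to the underlying undirected graph. A player's payoff is the number of other players in her component, minus $c$ times the number of links she owns. Throughout, $0<c<1$.

Write $G^{-i}$ for $G$ with the links owned by $i$ deleted. Player $i$ and the links she receives remain. Her best responses consist of exactly one link into each component of $G^{-i}$ other than her own. Bala and Goyal (2000) establish two facts:

1. The Nash equilibria are the connected networks with exactly $N-1$ links.
2. The strict Nash equilibria are the *center-sponsored stars*, in which one player links to all the others and nobody else owns a link.

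We call the latter simply *stars*. Revising one at a time leads quickly to the first kind of network, but need not lead to the second.

**Proposition 1** *If players best respond one at a time, the network is a Nash equilibrium as soon as everyone has revised. However, the game is not a weakly better reply game.*

*Proof.* After a lone best response the network is connected, and none of the reviser's new links lies on a cycle. (Two opposite links count as a cycle.) So every cycle consists of links whose owners have never revised. This proves the first claim.

At a Nash equilibrium a weakly better reply is a best response. It yields another Nash equilibrium in which everyone owns as many links as before. A star is therefore never reached from an equilibrium in which two players own links. □

## 3 Best Response with Inertia

Fix $p\in(0,1)$ and let $r=1-p$. The network $G_t$ arises from $G_{t-1}$ as follows.

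**Inertia:** Independently of everything else, each player keeps her links with probability $r$.

**Best response:** Otherwise she *revises at* $t$. She replaces her links by one link into each component of $G_{t-1}^{-i}$ other than her own, choosing the targets independently and uniformly.

This is the process of Bala and Goyal (2000), with a common revision probability and a uniform choice among best responses. Stars are absorbing. Let $T$ be the first period in which the network is a star. By their Theorem 4.1, $T$ is finite with probability one.

From the right starting point $T$ is small. The mechanism in the next proposition was pointed out by Bala and Goyal.

**Proposition 2** *If $G_0$ is empty, then $E[T]=O(\log N)$.*

*Proof.* Those who revise at 1 link to everybody; call them sponsors. While there are at least two sponsors, every reviser chooses no links. So the number of sponsors falls until it is one, which gives a star, or zero, which starts a new attempt. An attempt has expected length $O(\log N)$.

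Choose $t$ with $r<Npr^{t-1}\le1$. With probability bounded away from zero, exactly one player revises at 1 and not again by $t$. In that case the attempt succeeds. □

## 4 The Time to Equilibrium

The empty network is not typical. Suppose instead that each player initially chooses an action uniformly at random, as in Huttegger et al. (2014).

**Theorem 3** *Fix $p,c\in(0,1)$ and $\varepsilon>0$, and consider the process of Section 3.*

*(a) Let $G_0$ be uniformly random. With probability tending to one as $N\to\infty$, no $G_t$ with $t\le\exp(N^{1/3-\varepsilon})$ is a Nash equilibrium. Moreover, from some period of order $\log N$ until that time, the network is never connected in two consecutive periods.*

*(b) For all sufficiently large $N$ and every $G_0$, $E[T]\le\exp(N^{1/3+\varepsilon})$.*

Thus from a uniformly random start
$$\frac{\log\log T}{\log N}\longrightarrow\frac13\quad\text{in probability},$$
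and the same holds for the time of the first Nash equilibrium.

The intuition is as follows. When one player is isolated, all revisers link to her, so that many links become redundant. A reviser who receives no links also buys a link to a random member of the main component. Suppose a fraction $d$ of the players receive no links. Then about $d^2N$ of them are chosen by another such player. In the next period the chosen player may drop her links because she is connected anyway, just as the other player moves her link elsewhere. Someone is isolated again. The probability that none of these accidents occurs is roughly $\exp(-d^2N)$.

So the disturbance ends more easily when $d$ is small. Each accident helps, since an isolated player attracts many links. But this removes only a fraction of order $d$ of the vulnerable players per period, and driving their share down to $d$ takes about $1/d$ periods. Meanwhile some owners of the new links must remain inert, because dropping the links makes many of their targets vulnerable again. Such inertia has probability roughly $\exp(-1/d)$.

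The sum $d^2N+1/d$ is smallest when $d$ is of order $N^{-1/3}$, and it is then of order $N^{1/3}$. Appendix A shows that there is no much likelier way out. Appendix B shows that a way out of about this probability exists from every network.

## 5 Conclusion

Simultaneous revision has two effects in the two-way game. Without it, players reach an efficient Nash network once each of them has moved, but they may never reach a strict equilibrium. With it, they reach a strict equilibrium in the end, but from a random start they miss every Nash network for a stretched exponential time. The caution of Huttegger et al. (2014) about long-run results therefore applies even to players who observe the whole network and optimize.

We know of no earlier determination of the convergence time of this process. Derks et al. (2008) prove convergence of local revisions with one-way flow, and Feri (2007) studies stochastic stability with two-way flow and decay. Laoutaris et al. (2007) and Kawald and Lenzner (2013) give time bounds for other network games in which players move one at a time. Hart and Mansour (2010) prove exponential lower bounds for all uncoupled procedures, but in games constructed to be hard. In the experiments of Falk and Kosfeld (2012), center-sponsored stars failed to form, although those groups are much too small for an asymptotic theorem to apply.

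Our proofs use uniform tie-breaking and a fixed $p$. They do not cover decay, costs above one, or revision probabilities that vanish as $N$ grows. They also leave the $o(1)$ in the exponent undetermined.

## Appendix A: Proof of Theorem 3(a)

Fix $\delta\in(0,1/12)$ with $4\delta\le\varepsilon$. Ignoring rounding, put
$$m=N^{2/3},\quad \sigma=N^{2/3-2\delta},\quad Z=N^{2/3+\delta},$$
$$\lambda=N^{1/3-3\delta},\quad L=N^{1/3-2\delta},\quad \ell=(\log\log N)^2.$$
We assume that $N$ is large. The letter $\gamma$ denotes a positive constant that depends only on $p$ and may change from one use to the next. An event is *negligible* if its probability is at most $e^{-\gamma\lambda}$. The *clocks* are the indicators of who revises when. We may condition on them without affecting how targets are drawn.

We use Chernoff bounds without comment. They apply to sums of independent indicators, to indicators with bounded conditional probabilities, and to the number of empty bins when balls are thrown independently (Dubhashi and Ranjan 1998). We also use McDiarmid's (1989) inequality: if each of $N$ independent variables affects a function by $O(1)$, a deviation of $x$ from its mean has probability at most $2e^{-\gamma x^2/N}$.

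Period $t$ is a *break* if $G_t$ is disconnected. A player is *exposed* if she receives no link. A set of players is *solid* if, for every $i$, it lies in one component of $G^{-i}$.

In each period we shall designate a nonempty solid set as the *core*. A player is *anchored* if she owns a link into the core. The *main link* of a reviser $i$, if she has one, is her link into the component of $G^{-i}$ that contains the core. The *dependents* of an anchored player $x$ are the components of $G^{-x}$ that contain a target of $x$, but neither $x$ nor the core. Two observations will be used repeatedly.

**(F1)** A new link can reach an anchored player only as a main link. Suppose at least $prN/2$ players are anchored. Then each of them is missed by all new links with probability at least $\gamma$. Of any $\gamma N^{1/3}$ or more of them, selected before the links are drawn, a fraction $\gamma$ is missed, outside a negligible event.

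**(F2)** Dependents contain no anchored players, and dependents of different anchored players are disjoint. Indeed, if $D$ is a dependent of $x$ and $x'\neq x$ is anchored, then $D$ is joined to the core through $x$ in $G^{-x'}$.

A break is *good* if the network has a component of size at most $\sigma$, at least $prN/2$ players are anchored, and at least $m$ anchored players are exposed and have no dependents.

**Lemma 4** *With probability tending to one there is a good break $t_0=O(\log N)$ at which at least $Z$ anchored players are exposed and have no dependents. No earlier network is a Nash equilibrium.*

*Proof.* Let $W_t$ be the set of players who have not revised by $t$. Let $F_t$ be the set of players who receive at least two links from $W_t$. Let $\tau$ be the first period with $Nr^\tau\le\frac1{10}\log_2N$, and $\tau'$ the last with $Nr^{\tau'}\ge10\log_2N$. Then $\tau-\tau'=O(1)$. The following statements hold with probability tending to one.

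For $t\le\tau+1$ we have $|W_t|=(1+o(1))Nr^t$. The members of $W_t$ own more than $N$ links in total, so $G_t$ is not an equilibrium. Any two players have a common target in $G_0$, so $F_t$ is solid in $G_t$. The set $F_{\tau'}$ contains everyone, so all revisers up to $\tau'+1$ drop all their links. The set $F_\tau$ omits at most $N^{1-\gamma}$ players.

Only revisers outside $F_t$ draw a link from the component containing $F_t$. Hence, for $t\le\tau+1$, a given member of $F_{t-1}$ has received a new link by period $t$ with probability $o(1)$.

For $t\in\{\tau,\tau+1\}$, at least $N^{7/8}$ members of $F_{t-1}$ receive no link from $W_t$. Almost all of them are exposed at $t$. A fraction $\gamma$ of them last revised by $\tau'+1$ and are therefore isolated. So both periods have isolated players.

Let $w$ be isolated at $\tau$, and take $\{w\}$ as the core at $t_0=\tau+1$. All other revisers at $t_0$ are anchored. A fraction $\gamma$ of the exposed players just found for $t_0$ own no link at $\tau$ and revise at $t_0$. Their targets lie outside the component of $G_\tau$ containing $F_\tau$. There are at most $N^{1-\gamma}$ players outside that component, and each receives links from at least two anchored players. So these exposed players have no dependents. □

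From now on we count time from $t_0$.

**Lemma 5** *Let $s$ be a good break and $K$ a smallest component of $G_s$. Let $Q$ be a set of at most $m/2$ players chosen by time $s$. Let $Y$ be the set of players who revise at $s+1$ but not at $s+2$. Outside a negligible event:*

*(a) The new links of $Y\setminus Q$ determine a set $C\subseteq K$ with $|C|>|K|/2$ that is solid in the network formed by these links alone. All but $2\sigma$ of the revisers at $s+1$ link into $C$.*

*(b) If $s+1$ is a break, then $G_{s+1}$ has a component of size at most $\sigma$.*

*Proof.* Write $k=|K|\le\sigma$. Anchored players lie outside $K$. Among the anchored members of $Y\setminus Q$ choose disjoint sets $Y_1,Y_2,J_1,J_2$ with $|Y_h|\ge\gamma N$ and $\gamma m\le|J_h|\le m$, the members of $J_h$ being exposed. Since $N/k\ge N^{1/3}$, we may assume that each member of $K$ receives at least $\gamma N/k$ links from each $Y_h$, and at most $2N/k$ links from outside $K$ altogether.

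Let $a_0=\lambda k/m$, and let $A\subset K$ have size $a$ with $a_0\le a\le 2k/3$. With probability at least $\gamma a/k$, a member of $J_h$ links both into $K\setminus A$ and to a member of $Y_h$ who links into $A$. The probability that no member does so is at most $e^{-\gamma ma/k}$. There are at most $k^a$ sets of size $a$, and $m/k\ge N^{2\delta}$. So the sum over all such $A$ is negligible.

Consider the components of the network formed by the links of $Y_h\cup J_h$. No union of them meets $K$ in between $a_0$ and $2k/3$ players. If each met $K$ in at most $2k/3$ players, some union would meet it in between $k/3$ and $2k/3$. Hence one component contains more than $2k/3$ members of $K$, and therefore all but at most $a_0$.

Let $C$ consist of the members of $K$ that lie in this component for both $h=1$ and $h=2$. Deleting one player's links affects at most one of the two networks, so $C$ is solid. The number of revisers who do not link into $C$ is at most $k+2a_0\cdot2N/k\le2\sigma$. This proves (a).

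For a fixed $A\subseteq K$ of size at most $2a_0$, more than $12\lambda$ members of $J_1$ link into $A$ with probability at most $2^{-12\lambda}$. There are $e^{o(\lambda)}$ such sets. So a component $S$ of $G_{s+1}$ that does not contain $C$ meets $J_1$ in a set $J'$ of size at most $12\lambda$.

The set $S$ is determined by $J'$, one member of $S$, and the links of the players outside $J_1\setminus J'$. There are $e^{O(\lambda\log N)}$ choices of the first two. Each member of $J_1\setminus J'$ was exposed at $s$, so she links into a given set $S$ of other players with probability at least $|S|/N$. If $|S|>\sigma$, they all miss it with probability at most $e^{-\gamma m\sigma/N}$. As $m\sigma/N=\lambda N^\delta$, a union bound proves (b). □

We now define later cores. If $s$ is the last break before $t\in\{s+1,s+2\}$, the core at $t$ is the maximal solid set containing more than half of $K$. It contains $C$. So all but $2\sigma$ of the players who last revised at $s+1$ are anchored, and at least $prN/2$ players are anchored.

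**Lemma 6** *Let $s$ be a good break. Outside a negligible event:*

*(a) Either $s+1$ is a break, or $G_{s+1}$ is not a Nash equilibrium and $G_{s+2}$ has an isolated player.*

*(b) Let $J$ be a given set of exposed anchored players at $s$, each with at most $k$ dependents, where $m/2\le|J|\le N^{3/4}$. At the next break at least $\gamma|J|$ of them are exposed and anchored and have at most $(1-pr/2)k$ dependents.*

*Proof.* Take $Y$ and $C$ from Lemma 5. We first prove (b) for a break at $s+1$ or $s+2$.

Call the members of $Y\setminus J$ who are anchored at $s$ *backers*. There are at least $\beta N$ of them, for a constant $\beta>0$. A player is *backed* if she belongs to $Y$ or is a new target of a backer.

Consider a component of $G_s$ of size $zN$ that does not contain the core. Every backer links into it. If $zN\le N^{2/3}$, all its members are backed, outside a negligible event. Otherwise the expected fraction missed by the backers is at most $e^{-\beta/z}\le z/(z+\beta)$. Since $z^2N\ge N^{1/3}$, the actual fraction is at most $z/(z+\beta/2)$, outside a negligible event. Thus the new targets of a member of $J$ in these components are all backed with probability at least
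$$\prod(1+2z/\beta)^{-1}\ge e^{-2/\beta}.$$

Fix the backers' links into these components. Fix also the clocks of all players outside the dependents of members of $J$. Say that $x\in J\cap Y$ *succeeds* if:

- her targets in the other components of $G_s$ are backed;
- her main link goes to a backer;
- at least a fraction $pr/2$ of her targets in her dependents belong to $Y$;
- she receives no new link.

The first three conditions are independent, and each has probability at least $\gamma$. For the third, note that the expected fraction is $pr$. Given these, the fourth has probability at least $\gamma$ by (F1). By (F1) and (F2), the remaining clocks and draws of any one player affect the number of successes by at most four. Since $|J|^2/N\ge N^{1/3}/4$, McDiarmid's inequality gives $\gamma|J|$ successes.

All but $2\sigma$ of the successful players are anchored. Suppose that at $s+1$ or $s+2$ a dependent of such a player contains a backed target. It then contains an unanchored member of $Y$. By (F2) this affects at most $2\sigma$ players. The others have at most $(1-pr/2)k$ dependents. By (F1) a fraction $\gamma$ of them is still exposed at $s+2$. As $\sigma=o(m)$, this gives (b).

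For (a), split $m$ exposed anchored players without dependents into halves $J$ and $J'$. Let $D$ be the set of members of $J'$ who revise at both $s+1$ and $s+2$, and postpone drawing their links. This does not affect $C$.

Apply the preceding argument to the members of $J$ who revise at both dates, in the network at $s+1$ without the links of $D$. It yields a set $X$ of $\gamma m$ such players. Each $x\in X$ receives no link, links into $C$, and has all her targets joined to $C$ without the use of her own links.

Now draw the links of $D$. Each member links into $C$ with probability at least $1/2$. Independently, her main link falls into any given half of $X$ with probability at least $\gamma m/N$. So at least $\gamma m^2/N=\gamma N^{1/3}$ distinct players $x\in X$ receive a link from an anchored member of $D$.

If $G_{s+1}$ is connected, then so is $G_{s+1}^{-x}$ for each such $x$. Hence $G_{s+1}$ is not an equilibrium, and $x$ drops all her links at $s+2$. Everyone who links to her also revises at $s+2$. By (F1) some such $x$ receives no new link and is isolated. □

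Lemma 6 loses a constant fraction of the exposed players at every break. The next two lemmata show that their number is nevertheless maintained.

Let $t\ge1$, and let $b\in\{t-2,t-1\}$ be the last break before $t$. A player is *marked* at $t$ if she revises at $b+1$ but not at $b+2$ or $b+3$. All but $2\sigma$ marked players are anchored at $t$, and none revises at $t+1$.

A set $S$ is *cut off* at $t$ if it has at most $m$ marked members, and at most $m$ links of $G_t$ owned by non-revisers at $t+1$ have exactly one end in $S$. Let $a_t$ be the largest size of such a set. Let $e_t$ be the number of exposed anchored players.

In Lemmata 7 and 8, $u$ is a break and all earlier breaks are good. Each lemma asserts that it is negligible for its hypotheses to hold while its conclusion fails.

**Lemma 7** *If $s\ge1$, $a_s\ge Z$ and $s+\ell\le u\le s+2\ell$, then $e_u\ge\gamma^\ell a_s$.*

*Proof.* Let $b$ be the last break before $s$. At time $b$, draw for every player the links she would form on revising at $b+1$. Together with the existing links, this gives $2N$ target sets that are independent of the later clocks.

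Players are marked independently with probability $pr^2$. A union bound over the at most $(2N)^j$ choices of $j$ target sets gives the following, simultaneously for all $j$:

(∗) A union of $j$ target sets that contains at most $2m$ marked players has size $O(j\log N+m)$.

Let $R$ be the set of players who revise at least once in $[b+2,s+\ell]$. Let $X$ be the set of players who at $b+1$ receive no link from outside $R$. We claim that $|X\cap R|\ge a_s/2$.

Let $S$ be a cut-off set of size $a_s$. It can be chosen without looking at the clocks after $b+3$, so $|S\setminus R|\le2r^{\ell-2}a_s$. Players outside $R$ keep their links from $b+1$ through $s+1$. Let $V$ be the set of targets of $S\setminus R$. Since $S$ is cut off, $|V\setminus S|\le m$, and so $V$ has at most $2m$ marked members. By (∗),
$$|V|=O(r^\ell a_s\log N+m)=o(a_s).$$
A member of $S\setminus X$ either belongs to $V$ or receives one of the at most $m$ links that enter $S$ from non-revisers. The claim follows.

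Condition on $G_b$, the target sets, $R$, and the clocks at $b+1$ of the players outside $R$. This determines $X$. The clocks of the members of $R$ remain independent, and each is conditioned only on containing a revision in $[b+2,s+\ell]$. There are at most $2^{2\ell+2}$ revision schedules on $[b+1,u]$. Each schedule that contains such a revision is therefore followed by at least $\gamma^\ell a_s$ members of $X\cap R$.

For each schedule, go through the periods $b+2,\dots,u$. Discard the followers who were not anchored in the previous period, and then those who receive a new link. By (F1), the second operation retains a fraction $\gamma$ as long as at least $m$ players are left.

One schedule consists in revising exactly after the breaks. It contains a revision in $[b+2,s+\ell]$ by Lemma 6(a). For this schedule the first operation removes at most $2\sigma$ players per period. Since $\gamma^\ell Z\gg m$, at least $\gamma^\ell a_s$ followers survive and are anchored at $u$. They have received no link since $b+1$, and all who linked to them at $b+1$ have revised. So they are exposed. □

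**Lemma 8** *(a) Before $u$ there are no $L$ consecutive periods with $a_t<Z$.*

*(b) If $v$ is a break with $1\le v<u$ and $e_v\ge m$, and $a_t<Z$ for $v\le t<u$, then $e_u\ge\gamma e_v$.*

*Proof.* (a) Let $D_t$ be the set of players not joined to the core by links of non-revisers at $t+1$. This set is cut off, so $|D_t|\le a_t$. Every new link at $t+1$ either goes into $D_t$ or is the main link of a member of $D_t$. So during $L$ periods with $a_t<Z$, at most $2ZL=o(N)$ players receive a new link.

Outside a negligible event everyone revises between the first and the last of these periods. In the last period at least $N/2$ players are then exposed, and at least $pN/4$ of them revise next. These form a cut-off set, a contradiction.

(b) By (a), $u-v\le L$. Divide the exposed anchored players at $v$ into groups of size $m/2$, discarding the remainder. It suffices to show that each group $Q$ contributes $\gamma m$ to $e_u$.

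Condition on the clocks, and *track* the members of $Q$ who revise at $v+1$. We run the process while keeping the target of one link of each tracked player hidden. Let $H_t$ be $G_t$ without the hidden links, so that $H_v=G_v$. In period $t$ proceed as follows.

1. Let $S_t$ be a largest set that lies in one component of $H_t^{-i}$ for every reviser $i$ at $t+1$. Stop if $|S_t|<N-Z$.
2. Reveal every hidden link whose target is outside $S_t$, and stop tracking its owner. The components of $G_t^{-i}$ are now known for every reviser $i$.
3. Draw the new links. A tracked reviser is exposed, so she draws a link from the component that contains $S_t$. Hide its target unless it lies in $Q$, in which case stop tracking her. Also stop tracking anyone who receives a link.

By induction, given what has been revealed, the hidden targets are independent. Each is uniform on a known set of size at least $N-m-(L+1)Z\ge N/2$. So each hidden link is revealed in step 2 with probability at most $2Z/N$.

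After step 2, every tracked player other than $i$ lies in the component of $G_t^{-i}$ containing $S_t$. (For $t=v$ this holds because she is anchored.) Only revisers outside $S_t$ draw links from this component. There are at most $Z$ of them, and each hits $Q$ with probability at most $m/N$.

The total number of tracked players lost is thus at most twice a sum of indicators whose conditional probabilities add up to $O(LZm/N)=o(m)$. Outside a negligible event the loss is $o(m)$.

Next we check that the procedure does not stop before $u$. For $t=v$ use the set $D_v$ from (a). For $t>v$ apply Lemma 5, with this $Q$, at the last break before $t$. It gives a set $C$ that is solid in $H_t$, and into which all but $2\sigma$ marked players have a link that is not hidden.

The players not joined to $C$ by unhidden links of non-revisers form a cut-off set, because there are at most $m/2$ hidden links. So there are fewer than $Z$ of them. All other players lie in one component of $H_t^{-i}$ for every reviser $i$, as required.

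Finally, let $b$ be the last break before $u$. For either possible value of $b$, at least $\gamma m$ members of $Q$ revise at $v+1$ and at $b+1$, but not at $b+2$. All but $o(m)$ of them are still tracked and are anchored at $u$. □

*Proof of Theorem 3(a).* In each period we use only polynomially many instances of the estimates above, and one further Chernoff bound below. With probability tending to one, none of them fails during $\exp(N^{1/3-4\delta})$ periods. On this event we show by induction that every break is good. The theorem then follows from Lemmata 4 and 6(a).

Let $t$ be a break such that all earlier breaks are good. By Lemmata 5 and 6(a), $G_t$ has a small component and enough anchored players. It remains to find $m$ exposed anchored players without dependents. Put $\Lambda=(\log N)^{3/4}$. If $t\le4\Lambda$, Lemma 4 and repeated use of Lemma 6(b) with $k=0$ give $\gamma^{4\Lambda}Z\ge m$ of them. So assume $t>4\Lambda$.

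We first show that every break $u\in[\Lambda,t)$ satisfies
$$e_u\ge\gamma^\ell Z.\tag{1}$$
Let $s$ be the last period in $[1,u-\ell]$ with $a_s\ge Z$. If $s\ge u-2\ell$, Lemma 7 gives (1). If $s<u-2\ell$, Lemma 7 gives $e_v\ge\gamma^\ell Z$ at a break $v\in\{s+\ell,s+\ell+1\}$. If there is no such $s$, Lemmata 4 and 6(b) give the same bound at the first break $v>0$. In the last two cases, Lemma 8(b) carries the bound to the last break not later than $u-\ell$. At most $\ell+1$ uses of Lemma 6(b), with $k=N$, then give (1).

Next put $H=\exp(2\sqrt{\log N})$. Some break $u\in[t-3\Lambda,t-\Lambda]$ has $a_u\le He_u$. Otherwise, take $\sqrt{\log N}+2$ breaks in this interval, spaced $\ell$ or $\ell+1$ apart. By (1) and Lemma 7, $e_u$ would grow by a factor $\gamma^\ell H\ge\exp(\sqrt{\log N})$ from each to the next, and would exceed $N$.

At this break, at least half of the exposed anchored players have at most $k=8H/p$ dependents. Otherwise at least $pe_u/4$ players with more dependents would revise at $u+1$. By (F2) the union of their dependents would be a cut-off set of size greater than $He_u$.

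By (1) we can choose $N^{2/3+\delta/2}$ exposed anchored players with at most $k$ dependents. Apply Lemma 6(b) at each break from $u$ until $t$ is reached. There are between $\Lambda/2$ and $3\Lambda$ steps. Since $(1-pr/2)^{\Lambda/2}k<1$ and $\gamma^{3\Lambda}N^{2/3+\delta/2}\ge m$, the break $t$ is good. □

## Appendix B: Proof of Theorem 3(b)

It suffices to show that from every network a star is reached within $N$ periods with probability at least $\exp(-N^{1/3+\varepsilon/2})$.

We *steer* the process by imposing requirements on the clocks and links of each period. To *freeze* a player is to require that she not revise, and her links are then also called frozen. To *call* her is to require that she revise. A set is *avoided* if no new link goes into it.

The *cost* of a requirement is minus the logarithm of its conditional probability. Freezing or calling a player costs $O(1)$ per period. Prescribing the target of a link costs at most $\log N$. If the requirements cost at most $B$ in total, and the steered process succeeds with probability $\pi$, then the true process succeeds with probability at least $\pi e^{-B}$. We therefore count $\log(1/\pi)$ as a cost as well.

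A quantity is *small* if it is $(\log N)^{O(1)}$. A procedure is *cheap* if its duration is small and its cost is at most $N^{1/3}(\log N)^{O(1)}$.

A *sweep* consists of $\lceil4\log_{1/r}N\rceil$ periods. We assume that the clocks we leave alone behave typically. That is, each such player revises in every sweep, between $pN/2$ and $(1+p)N/2$ players revise in each period, and the large groups mentioned below shrink at their expected rates up to constant factors. In any one procedure this fails with probability $O(N^{-2})$. If a star appears, we stop.

**Lemma 9** *(a) If $G$ is connected, then $G^{-x}$ is connected for some $x$. Moreover, every component of $G^{-v}$ that does not contain $v$ contains such an $x$.*

*(b) Let $P$ be a small set whose members lie in components of size at least $n$. Suppose no reviser must link into a component contained in $P$. Then avoiding $P$ for one period costs at most $(N/n)(\log N)^{O(1)}$.*

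*Proof.* (a) A spanning tree has $N-1$ links, so some player owns none of them. If $D$ is a component as described, its members own only links inside $D$. The tree has at most $|D|-1$ such links.

(b) If $j$ of the $d>j$ members of a component belong to $P$, missing them costs at most $j(j+1)/d$. So the total cost is at most
$$(|P|+1)\sum_{x\in P}\sum_i\frac1{d_i(x)},$$
where $d_i(x)$ is the size of the component of $x$ in $G^{-i}$.

Take a subtree with $d$ links that contains $x$. If $d_i(x)\le d$, then $i$ owns one of these links. Hence the $j$th smallest value of $d_i(x)$ among the players in the component of $x$ is at least $j$. This gives
$$\sum_i\frac1{d_i(x)}\le\frac Nn+1+\log N,\tag{2}$$
and the claim follows. □

**Lemma 10** *If all components have at most $10N^{1/3}$ members, a star can be reached cheaply.*

*Proof.* Choose a player $u$ and call $N^{1/3}\log^2N$ players outside her component. Let them all link to $u$. With probability tending to one, every player receives at least two of their links. Freeze them for a sweep, during which everyone else drops all links. Then call them together. They also drop all links, and the network is empty. Now apply Proposition 2. □

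**Lemma 11** *Suppose $O(N^{1/3})$ players are frozen. Let $Q$ be a set of between $N^{1/3}$ and $2N^{1/3}$ players who are joined to each other by frozen links, and let $P\subset Q$ be small. Then one can cheaply arrange that, in some fixed later period, no unfrozen player links into $P$.*

*Proof.* For every unfrozen $i$, the set $Q$ lies in one component of $G^{-i}$. So a new link into $Q$ is uniform on $Q$, and its exact target has no effect on the choices of unfrozen players. Leave these targets unrevealed.

Let $n_t$ be the number of links from unfrozen players into $Q$. After a sweep all of them are new and have different owners. The component of $Q$ then has at least $n_t$ members. By (2), whenever $n_t>0$,
$$E[n_{t+1}\mid G_t]\le rn_t+|Q|(N/n_t+1+\log N).$$
The right side is at most $(1-p/2)n_t$ when $n_t$ exceeds a suitable constant times $N^{2/3}$. Hence in some fixed period $t=O(\log N)$ we have $n_t=O(N^{2/3})$ with probability at least $\gamma/\log N$. Requiring these links to miss $P$ costs $O(|P|N^{1/3})$. □

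We now build a device for isolating players at will. Isolating a player by a miscoordination of two others is an idea from Bala and Goyal's convergence proof.

Given a distinguished player $u$, call a player *tied* if frozen links join her to $u$. Let $q$ be the length of four sweeps. The network is *armed* if:

- There are $q$ frozen *triggers*. Each owns no link and receives exactly two, from her own pair of frozen *keepers*.
- All frozen players are tied. The links of a pair of keepers are not needed to tie any frozen player other than that pair and its trigger.
- At least $\gamma N^{2/3}$ unfrozen players link to one further frozen player, who links to $u$.

To *fire* a trigger is to call and then unfreeze her keepers while she and the unfired triggers are avoided. This isolates her.

**Lemma 12** *From any network one can cheaply reach either a star or an armed network. In the latter, the number of frozen players is small, and $3q$ unfrozen players receive no frozen link.*

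*Proof.* **Step 1: reaching a break.** Carry out the following until a break occurs. While the network is connected, avoidance has small cost by Lemma 9(b). It is possible in each case because every component in question contains a player who is not being avoided.

Freeze a player $a$ who owns a link, and avoid her for a sweep. She is then exposed. Unless the network is a star, another player $b$ owns a link. Unfreeze $a$, freeze $b$, and avoid both for a sweep. Now both are exposed.

By Lemma 9(a), some $x$ has no links in her best response. Call $x$, $a$ and $b$, and let $a$ and $b$ link to $x$. Freeze all three and avoid $x$ for a sweep. Then call $a$ and $b$, still avoiding $x$. This isolates $x$.

The procedure in the last paragraph can also keep a small set of other players exposed, by avoiding them as well. In a connected network each such player owns a link leaving the set. If that link goes to $x$, her component also contains $a$ or $b$.

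**Step 2: a pool of exposed players.** At the break, unfreeze everyone. By Lemma 10 we may assume that some component $K$ has more than $10N^{1/3}$ members. Choose a set $P$ of $6q+6$ players from one color class of a spanning tree of $K$, and choose a tree neighbor for each. Extend $P$ to a set $Q\subset K$ of size $N^{1/3}$ that omits these neighbors.

Call the members of $Q$. Let them link to one common player outside $K$ and avoid $P$, which the chosen neighbors make possible. Then freeze them. All this is cheap. By Lemma 11 we can now make every member of $P$ exposed.

Unfreeze everyone. If the network is connected, use two members of $P$ as $a$ and $b$ in Step 1. We arrive at a break with a *pool* of $6q+4$ exposed players, each of whom owns a link.

**Step 3: the triggers.** Every component contains a player outside the pool. Choose two such players $u$ and $u'$ in different components, that of $u$ having size at most $N/2$. Set aside $q+1$ pool members as *candidates*. Call and then freeze the following players:

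- one pool member, who links to $u$ and $u'$;
- for each candidate $v$, a pool member $k_v$, who links to $v$ and to one of $u,u'$ that is outside the component of $v$;
- $q+1$ *helpers* and $3q$ *spares* from the pool, who link to $u$;
- a set $B$ of $N^{1/3}$ players outside the pool and outside the component of $u$, who link to $u$.

Their other links are required to avoid the pool. This is possible because each pool member owns a link leaving the pool, and it is cheap. All these players and the candidates are now tied.

Next we reach a connected network. At a break, let $K$ be the component of $u$ and $K'$ another component. For each untied reviser we *select* one new link. This is her link into $K$ if she is outside $K$, and her link into $K'$ otherwise. We require that the selected links form no directed cycle. If breaks continue for a sweep, every untied player has a selected link. Following these links leads to a tied player, so the network is connected.

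This requirement costs $O(\log N)$ per period. To see this, call one member of $K'$ and let her link to $u$. Draw the selected links of the other revisers outside $K$. No cycle arises, since so far no selected link leaves $K$.

Each untied reviser in $K$ now chooses a uniform member of $K'$, and with it the endpoint of that member's path of selected links. Identify all endpoints other than these revisers with a single point $0$. The choices are independent with a common law $\mu$, and $\mu(0)\ge1/N$. By the weighted form of Cayley's formula (Moon 1970), if points $1,\dots,n$ independently choose images in $\{0,\dots,n\}$ with law $\mu$, the probability of no cycle is exactly $\mu(0)$.

Once the network is connected, consider a candidate $v$. If $G^{-v}$ is connected, call and freeze her. She becomes a trigger, with $k_v$ as her first keeper.

Otherwise choose a component of $G^{-v}$ that does not contain $v$, and in it a player $x$ as in Lemma 9(a). Call $v$ and $x$, let $v$ link to $x$, and freeze both. Then $x$ becomes a trigger, with $v$ as her first keeper. These components contain no tied players, and they are disjoint for different $v$ by the argument for (F2). So we have $q+1$ triggers, each of whom receives exactly one frozen link.

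**Step 4: removing other links.** Use Lemma 11 to expose the helpers, with $Q$ consisting of them and $B$. Call them, let each link to her own trigger, and freeze them as second keepers. They link to no other trigger and to no spare, since all of these lie in one component.

Apply Lemma 11 again, with $Q$ consisting of $B$ and the triggers, and with $P=\{x_1\}$ for one trigger $x_1$. In its final period also call the keepers of $x_1$ and let them avoid all triggers. This isolates $x_1$. In the next period call $x_1$, let her link to $u$, and freeze her. All other revisers in that period link to her.

Wait $\frac13\log_{1/r}N$ periods. Throughout, at least $\gamma N^{2/3}$ players link to $x_1$. By (2), the expected number of new links into $Q\setminus\{x_1\}$ is $O(N^{2/3})$ per period. There were at most $N$ unfrozen links into this set to begin with, and each link survives a period with probability $r$. So with probability at least $1/2$ there are $O(N^{2/3})$ at the end.

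Their targets are still unrevealed, and we can cheaply require them to miss the remaining $q$ triggers. Finally, unfreeze $B$, the spares and the keepers of $x_1$. □

From an armed network we play a *volley*. In each of $q$ consecutive periods we fire one trigger. In the period after a trigger is isolated we call her, let her link to $u$, and freeze her for a sweep. All other revisers in that period link to her. So the component of $u$ has size at least $\gamma N$, except possibly in the first two periods, when it has size at least $\gamma N^{2/3}$. Lemma 9(b) bounds the cost of avoiding the triggers.

After the first sweep of a volley, every unfrozen player links to a tied player. Every frozen player is tied, apart from the currently isolated trigger. Best responses are then simple. A reviser links to the isolated trigger and, if she is exposed, to one more player, uniform among those not being avoided. We call this second link *stray*. She forms no other links, except that in the first volley a called keeper may link to her partner. By the end of the volley all earlier links have disappeared, other than those of players frozen throughout it.

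Let $t$ be the period after the last trigger is isolated. Then $G_t$ is connected. At $t+1$ an exposed reviser forms one stray link, and any other reviser drops all her links.

A volley can *rearm* the network. Choose $3q$ unfrozen players who receive no frozen link, and avoid them from the second sweep on. They are then exposed at $t-1$. At $t$ call $2q$ of them as new keepers, and direct their stray links to the other $q$, two to each. Freeze these keepers and the last fired trigger, through whom they are tied.

At $t+1$ call the other $q$ players, who drop all links, and freeze them as the new triggers. Unfreeze the players left over from the previous arming. Now $\gamma N$ players link to the last fired trigger, so every volley after the first has small cost.

A *team* is a set of $\log^3N$ frozen players who all link to $u$. It *holds* its other targets. We require that each held player receive at least two links from the team, and that the team hold its own members. Different teams will hold disjoint sets. Let $U$ be the set of players other than $u$ who are not held.

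**Lemma 13** *Suppose the network has just been rearmed, $|U|\ge N^{2/3}/2$, and every team holds at least $\gamma N^{1/3}$ players. Choose any collection of teams, and let $R$ be the set they hold. In $O(\log N)$ periods one can rearm the network, dissolve the chosen teams, and create a new team that holds at least*
$$\gamma\left(|R|+|U|^2/N\right)$$
*players, all from $U\cup R$. Apart from keeping teams frozen, the cost is small.*

*Proof.* Play a volley and rearm, taking the $3q$ players from $U$. At $t+1$ also call and unfreeze the chosen teams. Their members receive links, so they drop all their own.

Call a player *ordinary* if she is not $u$ and is neither frozen, called nor avoided during this procedure. At least half of $R$ and at least half of $U$ are ordinary. Given the past, a stray link hits a given ordinary player other than its owner with probability between $1/N$ and $2/N$. Given the clocks, the stray links present in any one period come from at most $N$ specified revisions.

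An ordinary $x\in R$ is isolated at $t+1$ if she revises then and the stray links present at $t+1$ miss her. This has probability at least $\gamma$.

Now let $x,y\in U$ be distinct and ordinary. Consider the event that:

- the stray links present at $t-1$ miss $y$;
- $y$ revises at $t$, and her stray link is the only link to $x$ at $t$;
- both revise at $t+1$, and the new stray links miss $x$.

This event isolates $x$. It prescribes one target and three revisions, and requires $O(N)$ draws to miss $x$ or $y$. So it has probability at least $\gamma/N$. For different $y$ the events are disjoint. The expected number of isolated players at $t+1$ is therefore at least $\gamma(|R|+|U|^2/N)$. With probability at least $1/N$, the number is at least half its expectation.

A component of $G_{t+1}$ that does not contain $u$ consists of revisers, each of whom owns at most one link. So all its members have a directed path of new stray links to one common player. There are at most $(1+p)N/2$ revisers, and stray targets are uniform on $N-o(N)$ players. The set of players with such a path to a given player is thus dominated by a subcritical branching process with binomial offspring. With probability $1-O(N^{-2})$, all these components have size $O(\log N)$.

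At $t+2$ call $\log^3N$ of the isolated players, let them link to $u$, and freeze them. The new triggers are avoided as before. With probability tending to one, every player who was outside the component of $u$ receives at least two of their links. They form the new team. The players held by the remaining teams were tied, so the new team holds only members of $U\cup R$. □

*Proof of Theorem 3(b).* Apply Lemma 12, and rearm once. We next reduce $|U|$ below $N^{2/3}$. Keeping every team frozen would be too costly, so we merge teams in the manner of a counter. Fix an integer $k$ with $1/(3k)<\varepsilon/2$. Let $b=\lceil AN^{1/(3k)}\rceil$, where $A$ is a large constant.

We proceed in stages. Suppose a stage begins with $|U|=V\ge N^{2/3}$. Apply Lemma 13 repeatedly, and end the stage as soon as $|U|<V/2$. In the $n$th application, let $b^j$ be the largest power of $b$ dividing $n$. Dissolve the teams of this stage whose level is below $j$, and give the new team level $j$. Teams from earlier stages stay frozen.

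When a team of level $j\ge1$ is created, $b-1$ teams of level $j-1$ are dissolved. By induction, a team of level $j$ holds at least
$$\gamma^{j+1}(b-1)^j\,\frac{V^2}{4N}$$
players, with $\gamma$ the constant of Lemma 13. For $j=k$ and large $A$ this exceeds $V$. That is impossible, since the teams of a stage hold only players who were in $U$ when it began. So the stage ends within $b^k$ applications.

There are $O(\log N)$ stages. Together they last $O(N^{1/3}\log^2N)$ periods, and at any time $O(b\log^4N)$ players are frozen. Their total cost is at most
$$N^{1/3+1/(3k)}(\log N)^{O(1)}.$$

Now $|U|<N^{2/3}$. Play one more volley without rearming. From its second sweep on, require all stray links to avoid $U$. Only members of $U$ can be exposed, so this costs $O(|U|^2/N)=O(N^{1/3})$ per period. At the end of the volley, the only members of $U$ who receive links are recently fired triggers, who are frozen and link to $u$.

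Maintain the requirement for another sweep. The network stays connected. Unfrozen players outside $U$ drop all links when they revise, and unfrozen members of $U$ form one link to a player outside $U$. At the end there remain only the links of the teams and one link from each member of $U$.

Now call all team members together, still requiring stray links to avoid $U$. Every held player receives two team links, so each team member drops all her links. Every component of the resulting network consists of one player outside $U$ and the members of $U$ who link to her. Apart from a small number of links to $u$, these links have nearly uniform targets. So with probability tending to one all components have at most $10N^{1/3}$ members, and Lemma 10 yields a star.

For large $N$ the whole procedure lasts fewer than $N$ periods and costs less than $N^{1/3+\varepsilon/2}$. It is available from every network, so
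$$E[T]\le N\exp(N^{1/3+\varepsilon/2})\le\exp(N^{1/3+\varepsilon}).$$
□
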